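# Cuboid Partitioning within an Additive Constant of the Loomis–Whitney Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributing a matrix product over heterogeneous processors amounts to partitioning a cuboid into zones of prescribed volumes $v_1,\dots,v_n$ with small total half-surface. The Loomis–Whitney inequality bounds this cost from below by $LW=3\sum v_i^{2/3}$, and Beaumont, Eyraud-Dubois and Lambert came within a factor of about $1.51$ of $LW$ for the cube. Such a guarantee allows the gap to $LW$ to grow without bound with $n$. We ask whether the true gap does, and prove that it does not. Every cuboid $Q$ can be cut, in $O(n\log n)$ operations, into cuboids of arbitrary prescribed volumes whose cost is at most $LW$ plus the half-surface of $Q$. Neither coefficient can be lowered for general cuboids. For the cube, a variant has cost at most $\frac43LW$, the best factor possible with cuboid zones. The additive bound extends to every dimension, with $7$ times the half-surface of $Q$. Finally, for the unit cube in fixed dimension $d\ge3$, the worst-case gap is $\Theta(v^{1/d})$ when all volumes are at most $v$.

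## 1 Introduction

The elementary products of a classical matrix multiplication form a cuboid, whose three faces represent the matrices $A$, $B$ and $C$. On a heterogeneous platform, each processor receives a zone whose volume is proportional to its speed, and must access the projections of this zone onto the faces. Beaumont, Eyraud-Dubois and Lambert [5] charge each zone the half-surface of the smallest cuboid containing it. They prove that minimizing the total charge is NP-hard. For the cube, their algorithm 3D-NRRP has cost at most $5/6^{2/3}\simeq1.51$ times the lower bound $LW=3\sum v_i^{2/3}$.

The bound $LW$ is what the processors would pay if each of them had a perfect cube. The difference between the optimum and $LW$ is therefore the price of making the zones fit together, and this paper asks how large it can be. For $n$ comparable processors in the unit cube, $LW$ is of order $n^{1/3}$, so a constant ratio only bounds this price by $O(n^{1/3})$.

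We show that it is at most $3$, whatever the number and the speeds of the processors. More generally, for rectangular matrices, it never exceeds one copy of $A$, $B$ and $C$. Equivalently, *any cuboid can be divided into cuboids of prescribed volumes by cuts of total area at most $3\sum v_i^{2/3}$*. The same method lowers the ratio for the cube from $1.51$ to $4/3$. It keeps the $O(n\log n)$ running time of 3D-NRRP and does not need its non-cuboid zones. It also extends to higher dimensions, a direction left open in [5]. As in [5], we work in the continuous model and ignore the rounding of zones to whole blocks.

### Related Works

For partitioning a square into rectangles, Beaumont et al. [4] obtained cost at most $1+\frac54LW$, where $LW$ is the planar bound, and hence a ratio of $7/4$. Later ratios for rectangular zones include $5/4$ by Nagamochi and Abe [13] and $1.203$ by Mohammadi and Behroozi [12]. Non-rectangular zones allow $2/\sqrt3$ [6]. The survey [3] covers this line of work. For the cube, we know of no published improvement on the ratio of [5], and of no guarantee for arbitrary volumes in which $LW$ has coefficient $1$.

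More is known for equal volumes. Al Daas et al. [1] give communication lower bounds with tight constants, attained when a suitable processor grid exists. Kong, Mount and Werman [8] and Alon and Kleitman [2] study the related problem of minimizing the largest perimeter in the plane. For arbitrary volumes in much more general spaces, Voinov [16] obtains zones whose diameters are optimal up to a constant factor.

Several of our ingredients are classical. Grouping items by reciprocal size comes from Harmonic bin packing [9]. Tao [15] and McClenagan [11] arrange nearly equal squares or cubes in near-grids to obtain perfect packings of particular infinite sequences. Lemma 4 uses jagged partitions (see [14]), and Theorem 1 uses the subadditivity of entropy [7]. The new step is the choice of size classes. They are narrow enough for each slab to be nearly optimal, and wide enough for some class always to fill a slab.

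### Paper Outline

Section 2 fixes the notation, and Section 3 shows which guarantees cannot be improved. Section 4 gives the algorithm and its two guarantees in dimension 3. Section 5 treats higher dimensions and small zones, and Section 6 lists open questions.

## 2 General Context

**Definition 1.** *A box $Q\subset\mathbb R^d$ is an axis-parallel cuboid. If its sides are $x_1,\dots,x_d$, its volume is $V(Q)=\prod x_j$ and its half-surface is $Hs(Q)=\sum_jV(Q)/x_j$. A zone $P$ is a bounded Borel set. We write $Hs(P)$ for the half-surface of the smallest box containing $P$, and $Pr(P)$ for the total $(d-1)$-volume of its projections onto the $d$ coordinate hyperplanes.*

*Problem 1 (MSCuboidP [5], in dimension $d$).* Given a box $Q$ and positive numbers $v_1,\dots,v_n$ of sum $V(Q)$, find zones $P_i$ of volumes $v_i$ and union $Q$ that minimize $\mathrm{cost}=\sum Hs(P_i)$.

The Loomis–Whitney inequality [10] states that the product of the measures of the $d$ projections of $P$ is at least $V(P)^{d-1}$. By the AM–GM inequality, $Hs(P)\ge Pr(P)\ge d\,V(P)^{1-1/d}$. Moreover, the projections of the zones cover the faces of $Q$. Thus
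$$\mathrm{cost}\ \ge\ \sum_iPr(P_i)\ \ge\ \max\big(LW,Hs(Q)\big),\qquad\text{where } LW=d\sum_iv_i^{1-1/d}.\tag{1}$$
The *excess* of a partition is $\mathrm{cost}-LW$. We write $s_i=v_i^{1/d}$ and $s=\max s_i$.

All the partitions we construct are *guillotine* partitions, obtained by repeatedly cutting a box into two boxes. Each cut increases the total half-surface by its own area, meaning its $(d-1)$-volume. If $\mathrm{cut}$ denotes the total area of the cuts, then
$$\mathrm{cost}=Hs(Q)+\mathrm{cut}.\tag{2}$$

## 3 Lower Bounds

**Lemma 1.** *Let $d=3$.*

*(i) If every instance has a partition of cost at most $\alpha LW+\beta Hs(Q)$, then $\alpha\ge1$ and $\beta\ge1$.*

*(ii) If every instance in the unit cube has a partition into boxes of cost at most $\alpha LW$, then $\alpha\ge4/3$.*

*Proof.* (i) For $n$ equal volumes in the unit cube, $LW\to\infty$ while $Hs(Q)=3$, so (1) gives $\alpha\ge1$. For a single zone in a $1\times1\times\varepsilon$ box, the cost is $Hs(Q)\ge1$ while $LW\to0$, so $\beta\ge1$.

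(ii) Two boxes that tile the unit cube are separated by one cut, so their cost is $4$. For the volumes $1-\varepsilon$ and $\varepsilon$, we have $LW\to3$. □

The next bound applies to zones of any shape, even if they are only charged for their projections.

**Theorem 1.** *Let $d\ge2$, $k\ge1$ and $0\le l\le d$ be integers, and let $n=k^{d-l}(k+1)^l$. Every partition of the unit cube into $n$ zones of volume $1/n$ satisfies $\sum Pr(P_i)\ge dk+l$, and the regular grid attains this value. For $l=\lfloor d/2\rfloor$, this value is at least $LW+ds/27$.*

*Proof.* Let $X$ be uniform in the cube, and let $Z$ be the least index of a zone containing $X$. Write $X_{-j}$ for the coordinates other than $X_j$. Let $N_j$ be the number of zones met by the line through $X$ in direction $j$, so that $\sum_iPr(P_i)=\sum_j\mathbb EN_j$.

By independence of the coordinates,
$$I(Z;X_j\mid X_{<j})\le I(Z,X_{>j};X_j\mid X_{<j})=I(Z;X_j\mid X_{-j})=H(Z\mid X_{-j})\le\mathbb E\ln N_j .$$
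Summing over $j$ and using the chain rule gives $\ln n=H(Z)\le\sum_j\mathbb E\ln N_j$. By concavity, every positive *integer* $N$ satisfies $\ln N\le\ln k+(N-k)\ln(1+1/k)$. Since $\ln n=d\ln k+l\ln(1+1/k)$, we obtain $\sum_j\mathbb EN_j\ge dk+l$. The grid with $k+1$ parts in $l$ directions and $k$ parts in the others attains this value.

Now let $l=\lfloor d/2\rfloor$, $\theta=l/d\in[\frac13,\frac12]$ and $x=1/k$. Then $LW=dk(1+x)^\theta$ and $s=x(1+x)^{-\theta}$. Taylor's formula gives
$$dk+l-LW=dk\big(1+\theta x-(1+x)^\theta\big)\ge\frac{d\,\theta(1-\theta)}2\,s\,(1+x)^{2\theta-2}\ge\frac{ds}{9\cdot2^{4/3}}\ge\frac{ds}{27}.\qquad\square$$

## 4 Approximation Algorithm

In this section we prove the following two theorems. Running times count arithmetic operations, root extractions and comparisons on real numbers.

**Theorem 2.** *For $d=3$, every instance has a guillotine partition with $\mathrm{cut}\le LW$, that is,*
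$$\mathrm{cost}\le LW+Hs(Q).$$
*It can be computed in $O(n\log n)$ operations.*

**Theorem 3.** *For $d=3$, a guillotine partition with $\mathrm{cut}\le\frac43LW-3V(Q)^{2/3}$ can be computed in $O(n\log n)$ operations. If $Q$ is a cube, its cost is at most $\frac43LW$.*

Both cost bounds match Lemma 1. By (1), Theorem 2 also gives a $2$-approximation for arbitrary cuboids. For the unit cube, the better of the two partitions has cost at most $\min(LW+3,\frac43LW)$.

### 4.1 Presentation and correctness of Peel

The algorithm repeatedly removes a slab orthogonal to a longest side. It divides each slab by solving a problem of one dimension less. The two theorems differ only in the rule that selects the contents of a slab.

> **Algorithm 1:** Peel
>
> **Input:** a box $Q\subset\mathbb R^d$ and volumes of sum $V(Q)$
>
> 1. If $d=1$, cut the segment into the prescribed lengths and stop.
> 2. While volumes remain:
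>    - Rescale so that the face orthogonal to a longest side of the current box has area $1$.
>    - Select a nonempty set $S$ of remaining indices, and let $t=\sum_{i\in S}v_i$.
>    - Remove a slab of thickness $t$ along this face.
>    - Partition the face with Peel, for the areas $(v_i/t)_{i\in S}$, and extend this partition through the slab.

The output is a guillotine partition with the prescribed volumes, whatever sets are selected.

We describe each step in the rescaled units. The current volume $V$ then equals the longest side, so $V\ge1$. We write
$$z_i=v_i^{-1/d},\qquad y_i=tz_i,\qquad \Delta=V^{1-1/d}-(V-t)^{1-1/d}.$$
Thus $v_i^{1-1/d}=v_iz_i$, and $y_i=1$ means that the slab has the ideal thickness for zone $i$. Let $c$ be the value of $\mathrm{cut}$ for the partition of the face.

**Lemma 2.** *If every step satisfies*
$$1+tc+\gamma\Delta\le\alpha\sum_{i\in S}v_iz_i,\tag{3}$$
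*then the output satisfies $\mathrm{cut}\le\alpha\sum_iv_i^{1-1/d}-\gamma V(Q)^{1-1/d}$.*

*Proof.* A step adds cuts of area at most $1+tc$, where $1$ is the area of the face. Every term of (3) scales as a length to the power $d-1$. We may therefore return to the original units and add the inequalities. The terms $\Delta$ telescope. □

By concavity, $\Delta\le t^{1-1/d}$. Since $V\ge1$, we also have $\Delta\le1-(1-t)^{1-1/d}$ when $t\le1$. This last function is convex in $t$, which gives
$$\Delta\le\tfrac23t\quad(d=2,\ t\le\tfrac34),\qquad\qquad\Delta\le\tfrac34t\quad(d=3,\ t\le\tfrac12).\tag{4}$$

**Classes.** A *class* consists of the remaining indices whose $z_i$ lies in a given interval. It comes with a *threshold* $\tau$, and it is *heavy* if its total volume is at least $\tau$. The *head* of a heavy class is its shortest prefix, in order of non-increasing volume, of total volume at least $\tau$. If $S$ is the head, then for every $i\in S$,
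$$\tau\le t<\tau+v_i,\qquad\text{hence}\qquad\tau z_i\le y_i<\tau z_i+z_i^{1-d}.\tag{5}$$

For integers $r\ge2$, let
$$u_r=\frac{r(r+1)}2,\qquad\zeta_r=\frac{r^2}2-\frac14,\qquad h_r=\frac{2r+1}{4u_r}.$$
The *standard class* $r$ has threshold $1/u_r$. Its interval is $(\zeta_r,\zeta_{r+1}]$ for $r\ge3$, and $(0,\zeta_3]$ for $r=2$. Since
$$\sum_{r\ge2}\frac1{u_r}=1\le V,$$
some standard class is always heavy. Direct computation gives
$$\frac{\zeta_r}{u_r}=1-h_r,\qquad\frac{\zeta_{r+1}}{u_r}=1+h_r,\qquad u_rh_r^2=\frac12+\frac1{16u_r},\qquad h_r>\frac1{r+1}.\tag{6}$$
We also have $\zeta_r\ge r+1$ for $r\ge3$.

### 4.2 Partitioning a Face

For the faces we need a bound below $LW$. The saving will pay for the imperfect thickness of the slabs in dimension 3.

**Lemma 3.** *For $d=2$, there is a selection rule for which $\mathrm{cut}\le2\sum\sqrt{v_i}-\frac12\sqrt{V(Q)}$.*

*Proof.* We establish (3) with $\alpha=2$ and $\gamma=\frac12$. Here $c=|S|-1$. When $t\le\frac34$, it suffices by (4) that
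$$G(S):=1+\Big(|S|-\frac23\Big)\sum_{i\in S}v_i-2\sum_{i\in S}s_i\le0 .$$

If some $z_i\le\frac74$, select $S=\{i\}$, so that $s_i\ge\frac47$. For $s_i\ge\frac23$, we have $1+\Delta/2\le1+s_i/2\le2s_i$. For $\frac47\le s_i<\frac23$, the value $G(S)=1+s_i^2/3-2s_i$ is decreasing in $s_i$ and equals $-\frac5{147}$ at $s_i=\frac47$.

Otherwise, every $z_i$ exceeds $\zeta_2=\frac74$, and every volume is less than $\frac{16}{49}$. Let $r$ be the first heavy standard class and let $u=u_r$. Let $S^+$ be its head and $v$ the last volume in the head. Let $S^-$ be $S^+$ without its last element. Both sets have volume less than $\frac13+\frac{16}{49}<\frac34$. We select the one with the smaller value of $G$, and show that this value is negative. Since $G(\emptyset)=1$, the selected set is then nonempty.

*Case (1): $v>1/(2u)$.* For $r\ge3$ we would have $v<(r+1)^{-2}<1/(2u)$, so $r=2$. All volumes of $S^+$ lie in $(\frac16,\frac13)$, so $|S^+|=2$. Hence
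$$G(S^+)=\sum_{i\in S^+}\Big(\frac12+\frac43s_i^2-2s_i\Big).$$
The quadratic is convex, and negative at $\frac13$ and at $1$. Both terms are therefore negative.

*Case (2): $v\le1/(2u)$.* Choose $\theta\in(0,1]$ with $\sum_{S^-}v_i+\theta v=1/u$. Give weight $w_i=v_i$ to the elements of $S^-$, and weight $\theta v$ to the last element. Using $\sum w_i=1/u$ and $\sum w_iz_i^2=|S^-|+\theta$, we obtain
$$(1-\theta)G(S^-)+\theta G(S^+)=\theta(1-\theta)v+\sum_{i\in S^+}w_i\Big(u\Big(1-\frac{z_i}u\Big)^2-\frac23\Big).$$
By (6), $u(1-z_i/u)^2\le uh_r^2\le\frac{25}{48}$. The right-hand side is thus at most $\frac1u\big(\frac18+\frac{25}{48}-\frac23\big)=-\frac1{48u}<0$. □

For the rest of this section $d=3$, and faces are partitioned with the rule of Lemma 3. Then $c\le2\sum_S\sqrt{v_i/t}-\frac12$. Since $1=\sum_Sv_i/t$, it follows that
$$1+tc\le\sum_{i\in S}v_iz_i\Big(\frac1{y_i}+2\sqrt{y_i}\Big)-\frac t2 .\tag{7}$$

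### 4.3 Additive Guarantee

*Proof of Theorem 2.* We establish (3) with $\alpha=3$ and $\gamma=0$. If some $z_i\le\sqrt3$, select $S=\{i\}$. Then $c=0$ and $3v_iz_i=3/z_i^2\ge1$.

Otherwise, select the head of the first heavy standard class $r$. Define the convex function
$$p(y)=1-3y+2y^{3/2}=(1-\sqrt y)^2(1+2\sqrt y).$$
By (7),
$$1+tc-3\sum_{i\in S}v_iz_i\le\sum_{i\in S}v_i\Big(\frac{p(y_i)}t-\frac12\Big).$$
As $t\ge1/u_r$, it suffices to prove that $u_r\,p(y_i)\le\frac12$ for all $i\in S$. The upper bound $z_i/u_r+z_i^{-2}$ on $y_i$ in (5) is convex in $z_i$, so we only need to evaluate it at the ends of the range of $z_i$.

*Case (1): $r=2$.* Here $\sqrt3<z_i\le\frac{17}4$, so
$$\frac9{16}<\frac{\sqrt3}3<y_i<\frac{17}{12}+\frac{16}{289}<1.215^2 .$$
Both $p(\frac9{16})=\frac5{32}$ and $p(1.215^2)=0.215^2\cdot3.43$ are less than $0.16$. Thus $3p(y_i)<0.48$.

*Case (2): $r\ge3$.* We have $\zeta_r^{-2}\le(r+1)^{-2}<h_r$. We also have $\zeta_{r+1}^2\ge15(r+1)$, because this holds for $r=3$ and $\zeta_{r+1}^2/(r+1)$ is increasing. Hence $\zeta_{r+1}^{-2}<h_r/15$, and (5) and (6) give
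$$1-h_r\le y_i\le1+\frac{16}{15}h_r .$$
In particular $y_i\ge\frac{17}{24}>\frac49$. For $y\ge\frac49$,
$$p(y)=(1-y)^2\Big(1-\frac y{(1+\sqrt y)^2}\Big)\le\frac{21}{25}(1-y)^2 .$$
Since $u_rh_r^2\le\frac{49}{96}$, we conclude that $u_r\,p(y_i)\le\frac{21}{25}\cdot\frac{256}{225}\cdot\frac{49}{96}<0.49$.

Lemma 2 now gives $\mathrm{cut}\le LW$.

For the running time, store the remaining volumes in a balanced search tree with subtree sums. Apply each rescaling to the intervals and thresholds rather than to the data. Testing a class or removing an element then takes $O(\log n)$ operations. If the first heavy class is $r$, its head has $\Omega(\zeta_r^2/u_r)=\Omega(r^2)$ elements, in dimension 2 as in dimension 3. A step therefore takes $O(|S|\log n)$ operations, apart from its recursive call. Each volume is selected once in each dimension, so the total is $O(n\log n)$. □

### 4.4 Approximation Ratio

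*Proof of Theorem 3.* We establish (3) with $\alpha=4$ and $\gamma=3$, using the first of the following cases that applies.

*Case (1): some $v_i\ge\frac14$.* Select $S=\{i\}$, so that $c=0$. If $t\ge1$, then $1+3\Delta\le1+3t^{2/3}\le4t^{2/3}$. If $t\le1$, it suffices that $4t^{2/3}+3(1-t)^{2/3}\ge4$. The left-hand side is concave, equals $4$ at $t=1$, and exceeds $4.06$ at $t=\frac14$.

*Case (2): two volumes are at least $\frac18$.* Select these two, so that $t<\frac12$. The rule of Lemma 3 splits the face by one cut parallel to its shorter side, so $c\le1$. By (4), it suffices that $\frac12+\frac{13}4v\le4v^{2/3}$ for $v\in[\frac18,\frac14]$. This holds at both ends of the interval, hence throughout by concavity.

*Case (3): otherwise.* The indices with $z_i>2$ have total volume more than $\frac34$. For $k\ge0$, consider the class with interval $(2\cdot3^k,2\cdot3^{k+1}]$ and threshold $\frac38\,3^{-k}$. These thresholds sum to $\frac9{16}$, so one of the classes is heavy. Select the head of the first one. By (5), $t<\frac12$ and $\frac34<y_i<\frac52$. By (4) and (7), it suffices to prove
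$$\frac1{y_i}+2\sqrt{y_i}+\frac7{4z_i}\le4 .$$

- If $y_i\le1$, the left-hand side is at most $\frac43+\sqrt3+\frac78<4$.
- If $y_i\ge1$, then $1/z_i=t/y_i$ shows that it is at most $\frac{15}{8y_i}+2\sqrt{y_i}$. This expression is convex in $\sqrt{y_i}$. Its values at $y_i=1$ and $y_i=\frac52$ are $\frac{31}8$ and $\frac34+\sqrt{10}$, both less than $4$.

Lemma 2 gives the bound on $\mathrm{cut}$. For a cube, $Hs(Q)=3V(Q)^{2/3}$, and (2) gives the bound on the cost. The head of class $k$ has $\Omega(9^k)$ elements, so the running time is bounded as in Theorem 2. □

## 5 Higher Dimensions and Small Zones

Both results of this section use the following construction.

**Lemma 4.** *Let $Q$ have sides $x_1,\dots,x_d$, and let $k_1,\dots,k_d$ be positive integers. Any instance in $Q$ with $n\le k_1\cdots k_d$ has a guillotine partition with $\mathrm{cut}\le\sum_j(k_j-1)V(Q)/x_j$.*

*Proof.* Divide the volumes into at most $k_1$ groups of at most $k_2\cdots k_d$ elements. Slice $Q$ orthogonally to the first axis according to the volumes of the groups. Continue in each slice with the second axis, and so on. Before stage $j$, every piece still has side $x_j$. The cuts of this stage in a piece of volume $W$ therefore have area at most $(k_j-1)W/x_j$. □

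### 5.1 A Constant Independent of the Dimension

**Theorem 4.** *For every $d\ge2$, every instance has a guillotine partition of cost at most $LW+7Hs(Q)$.*

*Proof.* Let $C_d=6-\frac2{d-1}$. We prove $\mathrm{cut}\le LW+C_dHs(Q)$ by induction on $d$. Lemma 3 and Theorem 2 cover $d\le3$, so let $d\ge4$.

We remove slabs with the rescaling and notation of Section 4.1. Let $L$ be the half-surface of the face, seen as a box of dimension $d-1$ and volume $1$. By the AM–GM inequality, $L\ge d-1$. The current box has half-surface $1+VL$, and a step decreases this by at least $tL$. It thus suffices to find a step whose cuts have area at most
$$d\sum_{i\in S}v_iz_i+C_d\,tL .$$

We use two kinds of classes:

- for $1\le j\le2(d-1)$, the interval $(j-1,j]$, with threshold $\frac1{4(d-1)}$;
- for $r\ge d-1$, the interval $\big(\frac{2r^2}{d-1},\frac{2(r+1)^2}{d-1}\big]$, with threshold $\frac{d-1}{2r(r+1)}$.

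The intervals cover $(0,\infty)$, and the thresholds of each kind sum to $\frac12$. Hence some class is heavy.

*Case (1): class $j$ of the first kind is heavy.* Let $S$ be the whole class, and let $x_1=t,x_2,\dots,x_d$ be the sides of its slab. Since $|S|\le tj^d\le\prod_l\lceil jx_l\rceil$, Lemma 4 partitions the slab with cuts of area at most $dtj\le d\sum_Sv_iz_i+dt$. Removing the slab adds at most $1\le4(d-1)t$. The claim follows from
$$(5d-4)t\le(6d-8)t=C_d(d-1)t\le C_d\,tL.$$

*Case (2): class $r$ of the second kind is heavy.* Let $S$ be its head, and partition the face by the induction hypothesis. Using $(d-1)(y^{1/(d-1)}-1)\le y-1$, we get
$$1+tc-d\sum_Sv_iz_i-C_{d-1}tL\le\sum_Sv_iz_i\Big(\frac1{y_i}+(d-1)y_i^{\frac1{d-1}}-d\Big)\le\sum_Sv_i\frac{(y_i-1)^2}t .$$
Let $\eta=(d-1)^{-2}$. As $z_i>2r$ and $d\ge4$, (5) gives
$$|y_i-1|\le\frac1r+\frac1{8r^3}\le\frac{1+\eta/8}r .$$
Moreover $(1+\eta/8)^2\le\frac1{1-\eta}=\frac{(d-1)^2}{d(d-2)}$ and $\frac{r+1}r\le\frac d{d-1}$. Therefore
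$$\frac{(y_i-1)^2}t\le\frac{2(r+1)}{(d-1)r}\cdot\frac{(d-1)^2}{d(d-2)}\le\frac2{d-2}=(C_d-C_{d-1})(d-1).$$
The last sum above is thus at most $(C_d-C_{d-1})tL$, as required. □

By Theorem 4 and by Theorem 1 with $k=1$, the worst-case excess of an optimal partition of the unit cube lies between $d/54$ and $7d$.

### 5.2 Small Zones

When no processor holds a large share of the total speed, the excess tends to zero, although $LW$ tends to infinity.

**Theorem 5.** *For $d\ge3$, every instance in the unit cube has a guillotine partition of cost at most $LW+516\,d^2s$, where $s=\max_iv_i^{1/d}$.*

*Proof.* In this proof we do not rescale, and $s$ keeps its initial value. Let $a=x_1$ be a longest side of the current box, and let $F=x_2\cdots x_d$. While $a\ge12ds$, we remove a slab of thickness at most $s$ orthogonal to this side. By induction all sides lie in $[a-s,a]$, so at each step they are at least $a/2$.

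*Choice of the slab.* For $r\ge0$, let $\sigma_r=s(1+2rs/a)^{-2}$ and $m_r=\prod_{j\ge2}\lfloor x_j/\sigma_r\rfloor$. Suppose that, for every $r$, fewer than $m_r$ remaining indices satisfy $\sigma_{r+1}<s_i\le\sigma_r$. Since $m_r\sigma_r^d\le F\sigma_r$, the remaining volume would be at most
$$F\sum_{r\ge0}\sigma_r\le F\Big(s+\int_0^\infty\frac{s\,dx}{(1+2xs/a)^2}\Big)=F\Big(s+\frac a2\Big)<Fa,$$
a contradiction. So for some $r$ we can select a set $S$ of exactly $m_r$ such indices. Their slab has thickness $t\le\sigma_r\le s$.

*Excess of the slab.* Apply Lemma 4 with $k_1=1$ and $k_j=\lfloor x_j/\sigma_r\rfloor$ for $j\ge2$. The cost of the slab is at most $F+\sum_{j\ge2}k_jtF/x_j$. Let $q_{ij}=s_ik_j/x_j$. Since $F=\sum_{i\in S}\prod_{j\ge2}(x_j/k_j)$ and $tF=\sum_Sv_i$, the excess of the slab is at most
$$\sum_{i\in S}s_i^{d-1}\Big(\frac1{\prod_{j\ge2}q_{ij}}+\sum_{j\ge2}q_{ij}-d\Big).\tag{8}$$

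From the definition of $\sigma_r$, we have $\sigma_{r+1}/\sigma_r\ge1-4\sqrt{s\sigma_r}/a$ and $\sigma_r/x_j\le2\sqrt{s\sigma_r}/a$. Hence
$$1\ge q_{ij}\ge\frac{\sigma_{r+1}}{\sigma_r}\Big(1-\frac{\sigma_r}{x_j}\Big)\ge1-\varepsilon,\qquad\text{where }\varepsilon=\frac{6\sqrt{s\sigma_r}}a\le\frac1{2d}.$$
Let $e_i=\sum_{j\ge2}(1-q_{ij})\le d\varepsilon\le\frac12$. As $\prod_jq_{ij}\ge1-e_i$, the parenthesis in (8) is at most
$$\frac1{1-e_i}-1-e_i\le2e_i^2\le2d^2\varepsilon^2 .$$
Also $s_i\ge\sigma_r/2$, so $\sum_Ss_i^{d-1}\le2tF/\sigma_r$. The excess of the slab is therefore at most $144\,d^2s\,tF/a^2$.

*Summation.* The current volume $V$ is at most $a^d$, so $tF/a^2\le\int_{V-tF}^Vx^{-2/d}dx$. Over all steps, these integrals sum to at most $d/(d-2)\le3$. The slabs thus have total excess at most $432\,d^2s$.

The final box has $a\le\min(1,12ds)$. Theorem 4 partitions it with excess at most $7da^{d-1}\le84\,d^2s$. □

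This order is exact. Given $0<\sigma\le1$, Theorem 1 with $k=\lceil1/\sigma\rceil$ provides an instance with $\sigma/3\le s\le\sigma$ and excess at least $d\sigma/81$. So, for the unit cube in fixed dimension $d\ge3$, the worst-case excess of an optimal partition over instances with $s\le\sigma$ is $\Theta(\sigma)$. Up to a constant factor, arbitrary speeds are no worse than identical speeds.

## 6 Conclusion

In dimension 3, fitting together zones of arbitrary volumes costs at most one half-surface of the domain beyond the Loomis–Whitney bound. For the cube, it also costs at most one third of that bound. Both guarantees are reached with guillotine cuts in $O(n\log n)$ operations. In the unit cube, arbitrarily shaped zones, even charged only for their projections, can save no more than $O(\max v_i^{1/3})$ over guillotine partitions.

Some constants remain to be determined. The coefficients of Theorem 2 are optimal over all cuboids, but for the unit cube with cuboid zones we only place the worst-case excess between $1$ (the instance of Lemma 1(ii)) and $3$. We do not know whether the constant $7$ in Theorem 4 can be replaced by $1$ in every dimension, or whether $d^2$ can be replaced by $d$ in Theorem 5, whose numerical constant we have not optimized.
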